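\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{A platform-independent simulation interval for deterministic memoryless schedulers, optimal up to a polylogarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a feasible schedule produced by a deterministic and memoryless scheduler can last before it closes a cycle, for $n$ periodic tasks with integer parameters, offsets and arbitrary deadlines. We give an explicit number $N$ such that, after an initial delay due to the offsets, $N+1$ hyperperiods suffice on any number of identical processors. Our main result is that, for \emph{every} task system, no platform-independent bound can be much smaller: on $n$ processors, with independent preemptive tasks, some scheduler needs at least $N/\gamma$ hyperperiods. The factor $\gamma$ is at most polynomial in $n$, at most polylogarithmic in $N$, and at most $4$ for synchronous systems. A refinement using the number of processors is never larger than the previous general bounds, and can be exponentially smaller. For work-conserving schedulers on $m$ processors with utilization below $m$, we obtain a bound of degree $m-1$ in the largest possible lag when $m\ge2$, and show that this degree is optimal.
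\end{abstract}

\section{Introduction}

\subsection{Simulation intervals and their optimality}
A schedule of periodic tasks is infinite, whereas a simulator or an offline table handles only a finite part of it. A \emph{simulation interval} is an initial interval known to contain the transient phase and one complete cycle. Grolleau, Goossens and Cucu-Grosjean~\cite{GGC13,GGC16} gave such an interval for all deterministic and memoryless schedulers, regardless of the number of processors and of the structural constraints on the tasks. They observed that it is not tight. We ask how long an interval of this generality has to be for a given task system.

\subsection{Task systems and schedulers}
Time is discrete, and slot (or step) $t$ is $[t,t+1)$. There are $m$ identical processors and $n$ tasks. Task $\tau_i$ has the following integer parameters:
\begin{itemize}
\item an offset $O_i\ge0$ and a period $T_i$, so that its jobs are released at $O_i+kT_i$, $k\ge0$;
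\item a relative deadline $D_i$, called constrained if $D_i\le T_i$;
\item an execution time $C_i$, used in full by every job, with $1\le C_i\le\min(D_i,T_i)$.
\end{itemize}
A task uses at most one processor at a time and executes its jobs in release order. A schedule is \emph{feasible} if every job runs between its release and its deadline. We write $U_i=C_i/T_i$, $U=\sum_iU_i$, $H=\lcm(T_1,\dots,T_n)$, $O^{\max}=\max_iO_i$, $(a)_0=\max(a,0)$ and $\Delta f(t)=f(t+1)-f(t)$. The \emph{phase} of $t$ is $t\bmod H$.

\begin{definition}[State, deterministic and memoryless scheduler]
The state at $t$ gives, for each task, its pending work and the time until its first release at or after $t$. A scheduler is deterministic and memoryless if its decision is a function of the state.
\end{definition}

This is the state of~\cite{GGC13}, with the local clocks extended to the time before the first release. Some such extension is needed whenever the state at time $0$ is compared with later ones, as it is there. If the clocks are left undefined, Lemma~\ref{lem:upper} and the upper bounds of Theorems~\ref{th:main} and~\ref{th:wc} hold with $O^{\max}$ in place of $t_0$.

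\begin{definition}[Repetition date]
For a feasible schedule generated by a deterministic and memoryless scheduler, $\Lambda$ is the first instant whose state has already occurred. We denote by $\Lambda_m$ the largest $\Lambda$ obtainable on $m$ processors when the tasks are independent and preemptive.
\end{definition}

Structural constraints only exclude schedules, and at most $n$ processors are ever busy. Hence $\Lambda_n$ is the smallest bound on $\Lambda$ that holds for the task system in every context.

\subsection{Earlier results for one processor}
The interval $[0,O^{\max}+2H)$ goes back to Leung and Merrill~\cite{LM80}. It was extended to arbitrary deadlines by Goossens and Devillers~\cite{GD99}. Both results concern priority-driven scheduling. For constrained deadlines, Choquet-Geniet and Grolleau~\cite{CG04} located the start of the cycle by counting idle slots, for schedulers that insert a limited amount of idle time.

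\subsection{Earlier results for several processors}
Specific policies have their own bounds. Fixed task priorities are treated in~\cite{CG11}. Global EDF with constrained deadlines repeats by $O^{\max}+(1+\sum_iC_i)H$~\cite{GM10}. N\'elis, Meumeu Yomsi and Goossens~\cite{NYG13} refined this for fixed job priorities by bounding, from above and from below, the service received at a freely chosen instant. Our upper bound borrows that idea.

For arbitrary deterministic and memoryless schedulers, three bounds are relevant.
\begin{itemize}
\item For constrained deadlines, Baro et al.~\cite{Baro12} use $O^{\max}+H\prod_i(C_i+1)$.
\item With $\beta_i=(O_i+D_i-T_i)_0$, the bound of~\cite{GGC13,GGC16} is $B_0=H\prod_i(\beta_i+1)$.
\item The closest work is that of Lagha, B\'echennec, Faucou and Roux~\cite{Lagha20}, who keep only the backlogs that $m$ processors can clear in time. Their bound $B_1\le B_0$ is $H$ times the number of vectors $b\in\mathbb N^n$ such that, for every set $J$ of tasks,
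\begin{equation}\label{eq:lagha}
\sum_{i\in J}b_i\le\text{the sum of the $\min(m,|J|)$ largest $\beta_i$ with $i\in J$.}
\end{equation}
\end{itemize}
Each of these counts states at a single phase. Such a count does not show that one schedule can visit that many states, since it must also avoid a repetition at every other phase.

\paragraph*{This research}
Let $N$ and $t_0\le O^{\max}$ be given by~\eqref{eq:N} below. Theorem~\ref{th:main} states that, for every task system,
\[
t_0+NH/\gamma\le\Lambda_n<t_0+(N+1)H,
\]
where $\gamma$ is polynomial in $\min(n,1+\log_2N)$. One can take $\gamma=4$ for synchronous systems, and $\gamma=1$ for unit execution times with constrained deadlines. The upper bound is a short counting argument. The lower bound is the main contribution, and we know of no earlier one that applies to each task system. Its proof uses Gray codes, de Bruijn's cycles and integral flows.

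We then bring in the platform. With spare capacity and a long enough hyperperiod, $N$ remains the right order on $m<n$ processors, up to a factor depending only on $n$ and the spare capacity (Theorem~\ref{th:few}). For work-conserving schedulers with $U<m$, the exponent depends on $m$ instead of $n$ (Theorem~\ref{th:wc}). Finally, a version of our bound that uses $m$ never exceeds any of the three bounds above (Proposition~\ref{prop:compare}).

\subsection{Organization of the paper}
Section~\ref{sec:example} gives an example. Section~\ref{sec:general} proves the main theorem, and Section~\ref{sec:platform} treats a given number of processors. Section~\ref{sec:discussion} compares the bounds and states what remains open.

\section{Motivational example}\label{sec:example}
Let $n\ge3$ be odd and $q\ge2$. Consider one processor and the tasks with $C_i=1$, $D_i=T_i=nq$ and $O_i=(i-1)q$. Every vector with $b_1=0$ and all $b_i\le q$ satisfies~\eqref{eq:lagha}, so $B_0\ge B_1\ge(q+1)^{n-1}H$. However, at a multiple of $H$ the state only tells which of the current jobs of $\tau_2,\dots,\tau_n$ are finished. Therefore $\Lambda_1\le2^{n-1}H$.

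This value is attained. Take a periodic binary sequence of period $2^{n-1}$ in which every word of length $n-1$ occurs~\cite{dB46}, and start it just after its run of $n-1$ zeros. Execute the job released at $jq$ in the first slot of its window if bit $j$ is $0$, and in the last slot otherwise. No slot is used twice. For $jq<t\le(j+1)q$, the state shows bits $j-n+2,\dots,j$, which determine $j$ modulo $2^{n-1}$. The clocks determine $t$ modulo $nq$. As $n$ is odd, the states form a cycle of length exactly $2^{n-1}H$.

For $n=11$ and $q=1000$, the worst case is thus $1024$ hyperperiods, while $B_0$ and $B_1$ exceed $10^{30}$ hyperperiods. No task keeps any information beyond its deadline: the information distinguishing the hyperperiods is handed from task to task. We now show how to do this in an arbitrary system.

\section{General periodicity result}\label{sec:general}

\subsection{Lags and the upper bound}
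For $t\in\mathbb Z$, write $t-O_i=qT_i+\theta$ with $0\le\theta<T_i$, and let
\[
u_i(t)=qC_i+\min(\theta,C_i),\qquad l_i(t)=u_i(t-D_i+C_i),\qquad w_i(t)=1+u_i(t)-l_i(t).
\]
The functions $u_i$ and $l_i$ describe the earliest and the latest execution of $\tau_i$, extended periodically to the past. Both increase by $0$ or $1$ per slot, and by $U_iH$ per hyperperiod. The \emph{width} $w_i$ is $H$-periodic, and we put $\omega_i=\min_tw_i(t)$. This minimum is attained at the releases of $\tau_i$. Indeed, among windows of a given length, one that ends at a release contains the most slots with $\Delta u_i=0$.

Call $\tau_i$ \emph{saturated} if $C_i=T_i$, and let $\sigma=1+\sum_{i:\,C_i=T_i}(D_i-T_i)$. Define
\begin{equation}\label{eq:N}
N(t)=\sigma\prod_{i:\,C_i<T_i}w_i(t),\qquad N=\min_{0\le t<H}N(t),\qquad t_0=\max_i\,(O_i-T_i+C_i)_0 .
\end{equation}
Thus $t_0$ is the first nonnegative instant at which all $u_i$ are nonnegative. In a schedule, let $x_i(t)$ be the service received by $\tau_i$ in $[0,t)$. Its \emph{lag} is $y_i(t)=u_i(t)-x_i(t)$.

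\begin{lemma}\label{lem:lag}
A schedule is feasible if and only if $l_i\le x_i\le(u_i)_0$ for all $i$. In a feasible schedule:
\begin{enumerate}
\item[(a)] equal states have equal phases and lag vectors, and the converse holds from $t_0$ on;
\item[(b)] for $t\ge t_0$ we have $0\le y_i(t)<w_i(t)$;
\item[(c)] for $t<t_0$, the vector $y(t)$ has a negative entry and differs from $y(t+kH)$ for all $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A job released at $a$ runs within its window exactly when, for $0\le c<C_i$, its $(c+1)$th unit runs in one of the slots $a+c,\dots,a+c+D_i-C_i$. The inequalities express this, and (b) follows.

The clocks at $t<t'$ agree exactly when $H$ divides $t'-t$ and $t>O_i-T_i$ for all $i$. The latter holds if $t\ge t_0$. When the clocks agree, the released work and $u_i$ both grow by $(t'-t)U_i$, so equal pending work means equal lag. This proves (a).

For (c), take $i$ with $u_i(t)<0$. Then $y_i(t)=u_i(t)<\min(0,u_i(t+kH))\le y_i(t+kH)$.
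\end{proof}

\begin{lemma}\label{lem:upper}
In every context, $\Lambda\le t+N(t)H$ for all $t\ge t_0$.
\end{lemma}
\begin{proof}
The lag of a saturated task never decreases, and from $t_0$ on it lies in $[0,D_i-T_i]$. Along one schedule, the vector of these lags therefore takes at most $\sigma$ values. By Lemma~\ref{lem:lag}, two of the instants $t+kH$, $0\le k\le N(t)$, have the same state.
\end{proof}

\subsection{Corridors}
The following notion describes the possible lags of a task that has a processor to itself.

\begin{definition}[Corridor]
A corridor consists of $H$-periodic integer sequences $w(t)\ge1$ and $s(t)\in\{-1,0,1\}$ with $\Delta w(t)\in\{0,s(t)\}$. If $\min w\ge2$, we require that $s$ takes both values $+1$ and $-1$. A trajectory is a sequence of integer positions with $0\le y(t)<w(t)$ and $\Delta y(t)\in\{0,s(t)\}$.
\end{definition}

An unsaturated task gives the corridor of width $w_i$ with $s_i(t)=1$ if $\Delta u_i(t)=1$, and $s_i(t)=-1$ otherwise. Its trajectories are the lags for which $l_i\le x_i\le u_i$ and $\Delta x_i\in\{0,1\}$. Let $F$ be the family of these corridors.

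A \emph{walk} in a family $G$ is a tuple of trajectories, one per corridor. It is \emph{simple} if no pair (phase, position) occurs twice. A \emph{cycle} of length $\ell$, a multiple of $H$, is an $\ell$-periodic walk that is simple over one period. The zero walk is a cycle of length $H$. Let $\mu(G)$ be the minimum over $t$ of the product of the widths, so that $N=\sigma\mu(F)$.

We say that $G$ \emph{contains} $G'$ if there are injections, $H$-periodic in $t$, from the positions of $G'$ at $t$ to those of $G$ at $t$, which send walks to walks and zero to zero. They preserve simple walks. Containment is transitive and can be applied to one corridor of a family at a time.

An \emph{arc} is a nonempty proper cyclic interval of phases. It has one \emph{occurrence} per hyperperiod. We use three special corridors.
\begin{itemize}
\item A \emph{pinched} corridor has $\min w=1$ and $s=\Delta w$.
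\item A \emph{cell} is a pinched corridor of width $2$ on an arc and $1$ elsewhere. A trajectory is a free choice of one bit per occurrence.
\item A \emph{register} has constant width $\omega\ge2$. In each hyperperiod it has one up step ($s=1$) and one down step ($s=-1$), and $s=0$ elsewhere.
\end{itemize}

\begin{lemma}\label{lem:step}
If $j,j'$ are positions of a corridor at $t$ and $|j-j'|\le1$, some trajectory goes from $j$ at $t$ to $j'$ at $t+H$. Consequently, a walk starting from zero at any given instant can reach every pair (phase, position) of a family.
\end{lemma}
\begin{proof}
Both $\min(j,w-1)$ and $\min(j',w-1)$ are $H$-periodic trajectories. If they meet, pass from the first to the second there. Otherwise both are constant and $\min w\ge2$, so we can pass at a step with $s=j'-j$. For the consequence, repeat this in each corridor, letting it wait at zero so that all corridors arrive together.
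\end{proof}

\begin{lemma}\label{lem:split}
Consider a corridor of width $w$, and let $\omega=\min w$.
\begin{enumerate}
\item[(a)] If $\omega=1$, it contains the pinched corridor of width $w$.
\item[(b)] If $\omega\ge2$, it contains a register of width $\omega$ together with a pinched corridor whose width $w'$ satisfies $\omega w'\le w\le\omega(w'+1)$.
\item[(c)] Suppose it is pinched, and take a maximal arc on which $w\ge2$. It contains the cell on this arc together with the pinched corridor obtained by replacing $w$ with $\lfloor w/2\rfloor$ on the arc.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate.

(b) Put $\tilde w=\max(\omega,w-1)$ and write $\tilde w=\omega w'+e$ with $0\le e<\omega$. Map the register position $p$ and the position $y'<w'$ to
\[
y=a_p+y',\qquad a_p=pw'+\min(p,e).
\]
This is injective and $y<\tilde w\le w$. Suppose $\tilde w$ increases by one, so that $s=1$. Either $w'$ is unchanged, in which case $y'$ is fixed and $a_p$ increases by $0$ or $1$; or $e$ passes from $\omega-1$ to $0$, in which case $a_p$ is fixed and $y'$ increases by $0$ or $1$. Decreases are symmetric.

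For the register we need a step of each sign with $\tilde w=\omega$ at both ends, since $y=p$ there. If $w$ is constant, these exist by definition. Otherwise take steps where $w$ goes from $\omega$ to $\omega+1$, and from $\omega+1$ to $\omega$.

(c) On the arc, map the bit $f$ and the position $y'$ to $y=y'+f\lceil w/2\rceil$. Elsewhere let $y=y'$. This is injective. When $w$ changes inside the arc, exactly one of $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$ changes, so $\Delta y\in\{0,\Delta w\}$. At each end of the arc, $w=2$ and $y=f$, and the neighboring instant has $w=1$. The entering and leaving steps are thus valid too.
\end{proof}

\subsection{From counters to schedulers}
Registers will be driven by the reflected Gray code~\cite{Knuth}. This code lists all words of given digit ranges, starting from zero and changing one digit by $\pm1$ at a time. The first digit sweeps its range alternately upward and downward, and the last digit only increases.

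\begin{lemma}\label{lem:gray}
Consider digits with ranges of sizes $\rho_1,\dots,\rho_q\ge2$, where $q\ge1$, and let $P=\prod_j\rho_j$. Suppose each digit may be incremented at the steps of one residue class modulo $\ell$. Suppose each, except possibly the last, may be decremented at the steps of one such class. Then there is an evolution $p(t)$, zero before some instant $t_1$, such that for
\[
t_1\le t<t_1+\Bigl(1-\frac{3}{2\rho_1}\Bigr)P\ell
\]
the words $p(t)$ are nonzero and the pairs $(p(t),\,t\bmod\ell)$ are distinct.
\end{lemma}
\begin{proof}
Follow the Gray code, making each change at the first permitted step after the previous change. Count the instants from the first nonzero word, and count $\ell$ instants for the last word. Each word lasts at most $\ell$ instants, so the pairs are distinct.

There are $S=P/\rho_1$ sweeps. In each, the first and last changes are $(\rho_1-2)\ell$ apart. The first changes of sweeps $j$ and $j+2$ are congruent modulo $\ell$ and more than $2(\rho_1-2)\ell$ apart, hence at least $(2\rho_1-3)\ell$ apart. Group the sweeps in pairs from the start. Including the last $\ell$ instants, a final pair lasts at least $(2\rho_1-3)\ell$, and a final single sweep lasts $(\rho_1-1)\ell$. The total is at least $S(\rho_1-3/2)\ell$.
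\end{proof}

\begin{definition}[Counter]
Consider a family $G$ together with some registers, and a multiple $\ell$ of $H$. A counter of period $\ell$ attaches a digit to each register. For a register of width $\omega$ and position $v$, the digit is either $v$, with range of size $\omega$, or $\lfloor v/2\rfloor$, with range of size $\lfloor\omega/2\rfloor$. Each digit has one class of steps modulo $\ell$ for increments and one for decrements.

We require that every evolution of the digits respecting these ranges and classes is realized by a walk along which the phase and the position at $t$ determine $t\bmod\ell$. This walk must be $\ell$-periodic when the digits are constant. The span of the counter is $\ell$ times the product of the range sizes.
\end{definition}

In particular, a cycle of length $\ell$ in $G$ gives a counter whose span is $\ell$ times the product of the register widths.

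\begin{lemma}\label{lem:counter}
If $F$ contains a family with a counter of span $X$, then $\Lambda_n\ge t_0+\sigma X/4$. The factor $1/4$ can be replaced by $1-3/(2\rho)$ if some digit has range of size $\rho\ge2$, and by $1$ if $\sigma=1$ and there is no register.
\end{lemma}
\begin{proof}
Keep at zero the digits whose range has size $1$. If $\sigma\ge2$, append a last digit that indexes a chain of $\sigma$ lag vectors of the saturated tasks, each obtained from the previous one by increasing one lag by one. This digit can be incremented at any step.

We first build a simple walk that starts from zero at $t_0$. If no digit can vary, the counter provides a cycle of length $X$. Take a shortest walk to this cycle (Lemma~\ref{lem:step}) and go around it once.

Otherwise, realize the evolution of Lemma~\ref{lem:gray} by a walk $W$. Any varying register digit may be placed first. Among walks whose digits stay zero, take a shortest one from zero at $t_0$ to the pair (phase, position) of $W$ at $t_1-1$. It exists by Lemma~\ref{lem:step}, because each register need only stay at $0$ or move once to $1$. Being shortest, it is simple. Continue with $W$, shifted by a multiple of $H$, over the interval of Lemma~\ref{lem:gray}. The digits are nonzero there, so the whole walk is simple. It has the claimed length, since $1-3/(2\rho_1)\ge1/4$.

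Now give each task its own processor. Use $x_i=(u_i)_0$ up to $t_0$, and then let the lags follow the walk. Prolong it by $y_i(t+1)=\min(y_i(t),w_i(t+1)-1)$. By Lemma~\ref{lem:lag}, this schedule is feasible, and no state repeats up to the end of the simple walk. Tabulate its decisions until the first repeated state, and complete the table arbitrarily. The table is a deterministic and memoryless scheduler, which generates this prefix and then repeats its feasible cycle forever.
\end{proof}

\subsection{Long cycles}
Our first construction generalizes Section~\ref{sec:example}. It uses the classical cycle-joining argument for de Bruijn sequences~\cite{dB46,Knuth}.

\begin{lemma}\label{lem:cells}
A family of cells in which every phase lies on at least $k$ arcs has a cycle of length $2^kH$.
\end{lemma}
\begin{proof}
At each instant, \emph{watch} the $k$ current occurrences that end last, breaking ties by the index of the cell. If a current occurrence is not watched, the $k$ that outrank it last at least as long, so it is never watched later. Each occurrence is therefore watched during an interval, possibly empty.

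Form a digraph whose vertices are the pairs (phase, bits of the watched occurrences). Join vertices at consecutive instants when they agree on the occurrences watched at both. The edges between two consecutive phases form disjoint complete bipartite graphs with sides of equal size. Hence the vertices can be partitioned into directed cycles. Choose a partition with the fewest cycles.

Two edges of the partition in the same bipartite graph lie on the same cycle, since otherwise exchanging their heads would merge two cycles. The vertex set of each cycle is thus closed under taking successors. Every vertex can reach the zero vertex of phase $0$, so there is only one cycle, and its length is $2^kH$. Give the watched occurrences their bits along this cycle, and give the others the bit $0$.
\end{proof}

Reducing a corridor to cells can lose a factor $2$, which gives $2^n$ in total. To avoid this loss, we first allow collisions and then remove them with a few bits.

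\begin{definition}[Colored tour]
A $K$-colored tour of length $k$ is a $kH$-periodic walk, cut at the instants of one phase into $k$ segments of duration $H$. Each segment has one of $K$ colors, and two segments of the same color differ at every phase.
\end{definition}

\begin{lemma}\label{lem:tour}
Let $G$ be a family of at most $n$ corridors, and let $\nu\ge\max(1,\min(n,\log_2\mu(G)))$. Then $G$ has a tour of length at least $\mu(G)$ with at most $21\nu$ colors.
\end{lemma}
\begin{proof}
Write $\mu=\mu(G)$. If $\mu=1$, take the zero walk. Otherwise let $t^*$ attain $\mu$, and let $V$ be the box of the $\mu$ positions at $t^*$. At most $\nu$ corridors have $w_i(t^*)\ge2$. For each of them we construct segments over $[t^*,t^*+H]$, using at most $21$ colors.

\emph{Narrowing corridor $i$.} Put $c=\max(2,\min w_i)$, and
\[
w^-=\max(c-1,\,w_i-2),\qquad w^\circ=w_i-w^-+1=\min(w_i-c+2,\,3).
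\]
Then $w_i/3\le w^-\le w_i$ and $w^\circ(t^*)\ge2$. Let $s^\circ=s_i$ at the steps where $\Delta w^-=0$, and $s^\circ=0$ elsewhere. At the latter steps $\Delta w^-=\Delta w_i$, so always $\Delta w^\circ\in\{0,s^\circ\}$. If $\min w_i=1$, then $\min w^\circ=1$. Otherwise $s^\circ$ has both signs, at the two register steps found in the proof of Lemma~\ref{lem:split}(b). Thus $(w^\circ,s^\circ)$ is a corridor.

Suppose $0\le y^-<w^-$ and $\Delta y^-\in\{0,\Delta w^-\}$, and let $o$ be a trajectory of $(w^\circ,s^\circ)$. These two sequences never move at the same step. Hence $y^-+o$ is a trajectory of corridor $i$.

\emph{Three families of disjoint paths.} Let $V_i(t)$ be the box of positions at $t$, with $w^-$ in place of $w_i$. Form the layered graph on these boxes for $t^*\le t\le t^*+H$, in which each coordinate changes by $0$ or by the change of its width. For each coordinate, of width $w$, draw an independent uniform $\xi\in[0,1)$ and follow $\lfloor\xi w(t)\rfloor$. This gives a random path that is uniform on every layer.

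Scale its distribution by $|V_i(t^*)|\le\mu$. Since $|V_i(t)|\ge\mu/3$, we get a flow with load $1$ at each vertex of the first and last layers, and at most $3$ elsewhere. Divide it equally among three copies of the graph. Attach one unit source to the three copies of each first vertex, and one unit sink to those of each last vertex. Every vertex now has load at most $1$.

A feasible flow problem with integer capacities and demands has an integer solution~\cite{Schrijver}. We obtain a permutation $\pi_i$ of $V_i(t^*)$ and a path from each $v$ to $\pi_i(v)$, such that paths in the same copy are vertex-disjoint.

\emph{The segments.} There are at most seven pairs $(j,j')$ with $0\le j,j'<w^\circ(t^*)$ and $|j-j'|\le1$. For each, fix a trajectory $o$ from $j$ to $j'$ by Lemma~\ref{lem:step}, and add it to coordinate $i$ of every path. With $\mathbf e_i$ the $i$th unit vector, this gives segments of $G$
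\[
v+j\mathbf e_i\longrightarrow\pi_i(v)+j'\mathbf e_i .
\]
Color a segment by $i$, by its copy and by $(j,j')$. Segments of the same color differ at every instant.

\emph{Joining the segments.} Regard all segments as the edges of a directed multigraph on $V$. In-degrees equal out-degrees, because each $\pi_i$ is a permutation and the set of pairs $(j,j')$ is symmetric. Two neighbors of $V$ in direction $i$ can be written $v+j\mathbf e_i$ and $v+(j+1)\mathbf e_i$, with $v\in V_i(t^*)$ and $j+1<w^\circ(t^*)$. Both have an edge to $\pi_i(v)+j\mathbf e_i$. The multigraph is therefore connected, and it has an Euler circuit. This circuit visits all of $V$, so it has at least $\mu$ edges.
\end{proof}

A \emph{lane} is a set of arcs that covers all phases.

\begin{lemma}\label{lem:lanes}
Consider a tour of length $k$ with at most $2^d$ colors, and $2d+1$ lanes. Let $\ell=\lcm(2,k)H$. Bits can be assigned $\ell$-periodically to the occurrences of the arcs of each lane so that $t\bmod\ell$ is determined by the phase of $t$, the position of the tour at $t$, and the bits of the occurrences containing $t$.
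\end{lemma}
\begin{proof}
Number the successive segments by the integers. Use one lane for parity, and divide the others into two banks of $d$ lanes, numbered $0$ and $1$. Consider an occurrence that begins in segment $j$. In the parity lane it carries $j\bmod2$. In the $h$th lane of bank $e$, it carries the $h$th bit of the color of whichever of the segments $j$ and $j+1$ has parity $e$.

Let $t$ lie in segment $j$. An occurrence containing $t$ began in segment $j-1$ or $j$, and the phase of $t$ tells which. So the parity lane gives $j\bmod2$. In both cases, the occurrences of bank $j\bmod2$ carry bits of the color of segment $j$. The color and the position then give $j\bmod k$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $\nu=\min(n,1+\log_2N)$. For every task system,
\[
t_0+\frac{NH}{\gamma}\le\Lambda_n<t_0+(N+1)H,\qquad\gamma=\min\bigl(2^{n+2},\,(63\nu)^{16}\bigr).
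\]
The upper bound holds for $\Lambda$ on any number of processors and under any structural constraints. Moreover:
\begin{enumerate}
\item[(i)] if all tasks have a common release instant, one can take $\gamma=4$, and also $1/\gamma=1-3/(2\omega_i)$ for any unsaturated task with $\omega_i\ge2$;
\item[(ii)] if $D_i\le T_i$ and $\min(C_i,D_i-C_i)\le1$ for all $i$, one can take $\gamma=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:upper} at an instant of $[t_0,t_0+H)$ with $N(t)=N$. For the lower bounds we construct counters and apply Lemma~\ref{lem:counter}, recalling that $N=\sigma\mu(F)$.

\emph{Statement (i).} Apply Lemma~\ref{lem:split}(a) or (b) to every corridor of $F$, and use the zero cycle in the pinched corridors. All widths are minimal at a common release, so the span is $\mu(F)H$.

\emph{The factor $2^{n+2}$ and statement (ii).} Split $F$ in the same way, and then apply Lemma~\ref{lem:split}(c) until only cells, registers and corridors of constant width $1$ remain. A pinched corridor of width $w'$ yields $\lfloor\log_2w'(t)\rfloor$ arcs through the phase of $t$. Since $w'+1\le2\cdot2^{\lfloor\log_2w'\rfloor}$, each unsaturated task satisfies
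\[
\omega_i\,2^{\lfloor\log_2w_i'(t)\rfloor}\ge w_i(t)/2 .
\]
Lemma~\ref{lem:cells} thus gives a counter of span at least $\mu(F)H/2^n$. Under the hypothesis of (ii), we have $\sigma=1$, $\omega_i=1$ and $w_i\le2$. There is then no register and no rounding, so the span is $NH$.

\emph{The factor $(63\nu)^{16}$.} Put $d=\lceil\log_2(21\nu)\rceil$ and $r=2d+1$. We construct a counter of span at least $\mu(F)H/216^r$. This suffices, because
\[
4\cdot216^r\le4\cdot216^3(21\nu)^{16}\le(63\nu)^{16}.
\]
Each family $G$ below has one corridor for each corridor of $F$, of no greater width. So Lemma~\ref{lem:tour} gives it a tour of length at least $\mu(G)$ with at most $2^d$ colors.

\emph{Case 1: fewer than $3r$ corridors of $F$ have $\omega_i\ge2$.} Apply Lemma~\ref{lem:split}(a) or (b) to all corridors. Each use of (b) loses a factor at most $2$. We get a pinched family $G_0$ and registers whose widths have product $P$, with $\mu(G_0)P\ge\mu(F)/8^r$. It is enough to find a cycle of length at least $\mu(G_0)H/9^r$ in a family contained in $G_0$. If $\mu(G_0)<9^r$, the zero cycle will do.

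Otherwise, perform the following operation $r$ times, starting with $G_0$. The current family has $\mu>1$, so the maximal arcs on which its corridors have width at least $2$ cover all phases. Choose a subcover that is minimal for inclusion. Among three arcs through one phase, one lies in the union of the other two, so each phase is covered at most twice. Apply Lemma~\ref{lem:split}(c) to the chosen arcs and set the cells aside. Their arcs form a lane. As $\lfloor w/2\rfloor\ge w/3$ for $w\ge2$, the value of $\mu$ drops by a factor at most $9$.

We are left with a family $G$ such that $\mu(G)\ge\mu(G_0)/9^r$, and with $r$ lanes of cells. Follow the tour in $G$ and store the bits of Lemma~\ref{lem:lanes} in the cells. This is a cycle of length at least $\mu(G)H$.

\emph{Case 2: at least $3r$ corridors have $\omega_i\ge2$.} Apply Lemma~\ref{lem:split}(b) to exactly $3r$ of them. Let $G$ consist of the resulting pinched corridors and the untouched corridors. The product $P$ of the widths of the $3r$ registers satisfies $\mu(G)P\ge\mu(F)/8^r$.

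The two steps of a register cut the phases into two arcs. Three registers cut them into at most six pieces. Hence one of the eight ways of selecting an arc from each has empty intersection, and the three complementary arcs form a lane. Grouping the registers in threes gives $r$ lanes, with one arc per register. Take the tour in $G$, and the bits and the period $\ell\ge\mu(G)H$ of Lemma~\ref{lem:lanes}.

If all the bits assigned to a register are equal, they need not be stored, and we use its position as its digit. Any other register has digit $p=\lfloor v/2\rfloor$, and holds $v=2p+f$ during an occurrence with bit $f$. Between consecutive occurrences there is one up step and one down step, so $v$ can change by $-1$, $0$ or $1$ with at most one move. This allows any change of $f$ while $p$ stays constant.

The bits of such a register are $\ell$-periodic and not constant. So in each period some consecutive bits are $1,0$, and some are $0,1$. Between $1$ and $0$ the register may instead move from $2p+1$ to $2(p+1)$. Between $0$ and $1$ it may instead move from $2p$ to $2(p-1)+1$. These moves increment and decrement the digit at fixed steps modulo $\ell$, and they preserve every stored bit.

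We have thus obtained a counter. Each range is at least a third of the register width, so the span is at least $\ell P/27^r\ge\mu(F)H/216^r$.
\end{proof}

\section{Periodicity on a given number of processors}\label{sec:platform}
The lower bound of Theorem~\ref{th:main} uses $n$ processors and inserts idle time. We examine these two features in turn.

\subsection{Platforms with spare capacity}
We reserve slots for each task by rounding a fluid schedule, in the spirit of proportionate fairness~\cite{Pfair}. We use the following fact. The incidence matrix of a union of two laminar families is totally unimodular~\cite[Chapter~41]{Schrijver}. Consequently, any real vector can be replaced by an integer vector so that its sum over each set of these families becomes its floor or its ceiling.

\begin{theorem}\label{th:few}
Let $0<\delta\le1$. Suppose that $\sum_iC_i/\min(D_i,T_i)\le m-\delta$, and that $\delta(1-U_i)H\ge n$ for all $i$. Then
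\[
t_0+\frac14\Bigl(\frac{\delta}{22n}\Bigr)^nNH\le\Lambda_m<t_0+(N+1)H .
\]
\end{theorem}
\begin{proof}
Only the lower bound needs a proof. No task is saturated. Put $\varepsilon=\delta/n$. Let $\alpha_i(t)$ equal $C_i/\min(D_i,T_i)$ in the first $\min(D_i,T_i)$ slots of each period of $\tau_i$, and $0$ in the others, for $t\in\mathbb Z$. The function $z_i$ with $\Delta z_i=\alpha_i$ and $z_i(O_i)=0$ satisfies $l_i\le z_i\le u_i$. Let $e_i=\varepsilon(1-\alpha_i)$. Then $\alpha_i+e_i\le1$ and $\sum_i(\alpha_i+e_i)\le m$.

Round the entries $\alpha_i(t),e_i(t)$, indexed by tasks and phases, to $\hat\alpha_i(t),\hat e_i(t)$. The first laminar family consists of the prefixes of each $\alpha_i$ and each $e_i$, read for $H$ slots from $O_i$. The second consists of the single entries, the pairs $\{\alpha_i(t),e_i(t)\}$, and the set of all entries of each phase. Then $A_i=\hat\alpha_i+\hat e_i$ takes values in $\{0,1\}$, and $\sum_iA_i\le m$. Reserve for $\tau_i$ the slots with $A_i=1$.

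Fix a task and drop its index. Write $f[a,b)=\sum_{a\le t<b}f(t)$. The total of $\alpha$ over a hyperperiod is an integer, so it is preserved. Hence the function $\hat z$ built from $\hat\alpha$ satisfies $|\hat z-z|<1$ everywhere, and $l\le\hat z\le u$. The total of $e$ over a hyperperiod is at least $1$, so its rounded value is at least $1$ and at least half the original. On an interval shorter than $H$, the rounding error of $e$ is less than $3$. For all $a\le b$ we get
\begin{equation}\label{eq:reserve}
A[a,b)\ge\alpha[a,b)-2+\tfrac12e[a,b)-3=\bigl(1-\tfrac\varepsilon2\bigr)\alpha[a,b)+\tfrac\varepsilon2(b-a)-5 .
\end{equation}

The earliest and latest executions within the reserved slots are
\[
u'(t)=\min_{a\le t}\bigl(u(a)+A[a,t)\bigr),\qquad l'(t)=\max_{b\ge t}\bigl(l(b)-A[t,b)\bigr).
\]
They satisfy $l\le l'\le\hat z\le u'\le u$, and grow by the same amount as $u$ per hyperperiod. We have $u'(t+1)=\min(u'(t)+A(t),u(t+1))$ and $l'(t)=\max(l'(t+1)-A(t),l(t))$, so $\Delta u'$ and $\Delta l'$ lie between $0$ and $A$.

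Let $w'=1+u'-l'$. Put $s'=0$ in unreserved slots, $s'=1$ where $\Delta u'=1$, and $s'=-1$ elsewhere. Both signs occur, because $\hat e$ is not identically zero. So $(w',s')$ is a corridor, and for each trajectory $y$ the execution $u'-y$ is feasible and uses only reserved slots.

For some $a\le t\le b$ we have $w'(t)-1=u(a)+A[a,b)-l(b)$. Also,
\[
u(a)+\alpha[a,b)-l(b)\ge0,\qquad u(a)+(b-a)-l(b)\ge w(t)-1 .
\]
With~\eqref{eq:reserve}, this gives $w'-1\ge\frac\varepsilon2(w-1)-5$. As $w'\ge1$, it follows that $w'\ge\varepsilon w/11$.

The new family thus has $\mu\ge(\varepsilon/11)^nN$. The construction with cells in the proof of Theorem~\ref{th:main} gives a counter of span at least $(\varepsilon/22)^nNH$. Apply the proof of Lemma~\ref{lem:counter} with $u_i',w_i'$ in place of $u_i,w_i$. The walk now starts at the first nonnegative instant at which all $u_i'$ are nonnegative, which is at least $t_0$. Earlier states do not recur, by the argument of Lemma~\ref{lem:lag}(c). The schedule uses only reserved slots, hence at most $m$ processors.
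\end{proof}

\subsection{Work-conserving schedulers}
Call a schedule \emph{work-conserving} if, in each slot with an idle processor, all tasks with pending work run. Preemption is not required, but blocking and self-suspension generally violate this condition. We count idle slots, as is done for one processor in~\cite{CG04}. Let $g=\max_{i,t}w_i(t)-1$ be the largest possible lag. For constrained deadlines, $g\le\max_iC_i$.

\begin{theorem}\label{th:wc}
Suppose $U<m$, and let $Q=\sum_{j=0}^{m-1}\binom njg^j$. Every feasible work-conserving schedule generated on $m$ processors by a deterministic and memoryless scheduler satisfies
\[
\Lambda<t_0+H+\frac{mQH+ng}{m-U}.
\]
For every $m\ge2$, there are such schedules with $n=2m-1$, $U=m-1/2$, arbitrarily large $g$, and $\Lambda\ge g^{m-1}H/4$.
\end{theorem}
\begin{proof}
Let $k=\lfloor(\Lambda-t_0)/H\rfloor$. The states in $[t_0,t_0+kH)$ are distinct. All lags lie in $[0,g]$, so at most $kHU+ng$ units of work are executed in this interval. The idle capacity is therefore at least $kH(m-U)-ng$.

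When a processor idles, fewer than $m$ tasks have pending work, and the others have lag $0$. There are at most $Q$ such lag vectors per phase. Hence there are at most $QH$ such slots, and the idle capacity is at most $mQH$. Comparing the two estimates proves the bound.

For the second statement, take synchronous tasks of period $H=2m+2$ and an integer $q\ge1$. There are $m-1$ long tasks with $C_i=H-1$ and $D_i=C_i+qH$, and $m$ short tasks with $C_i=2$ and $D_i=H$. Then $U=m-1/2$, and each long task has constant width $g+1$, where $g=q(H-1)$.

By default, a long task runs in every slot of a period except slot $1$. Its lag is then some $p$ at phases $0$ and $1$, and $p+1$ at the other phases. Regard $p\in\{0,\dots,g-1\}$ as a digit. Skipping slot $0$ increments it, and running in slot $1$ decrements it. Let these $m-1$ digits follow Lemma~\ref{lem:gray} with $\ell=H$, making the first change in slot $0$.

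In slots $0$ and $1$ of each period, the short tasks fill all remaining processors. In the other $2m$ slots, all long tasks run, and the last processor serves the short tasks until they finish. The schedule is feasible and work-conserving, and no state repeats before $g^{m-1}H/4$. Tabulate it as in Lemma~\ref{lem:counter}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph*{Application of the main result}
The number $N$ is computed with $O(nH)$ arithmetic operations, without enumerating states. For constrained deadlines, with $\theta=(t-O_i)\bmod T_i$,
\[
w_i(t)=1+\min\bigl(\theta,\;C_i,\;D_i-C_i,\;(D_i-\theta)_0\bigr).
\]
This gives $N=2^{n-1}$ in Section~\ref{sec:example}.

For synchronous unsaturated tasks with $D_i=(k_i+1)T_i$, $k_i\in\mathbb N$, we obtain $N=\prod_i(1+k_iC_i)$, whereas $B_0=H\prod_i(1+k_iT_i)$. By Theorem~\ref{th:main}(i), the ratio $\Lambda_n/(NH)$ tends to $1$ as $\max_ik_iC_i$ grows.

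\paragraph*{Comparison with other existing bounds}
Since $B_1$ depends on $m$, a comparison on every instance must use $m$ too. We add a demand test, as suggested in~\cite{GGC13} and in the spirit of~\cite{Lagha20}. Let $N_m(t)$ be the number of integer vectors $x\le u(t)$ such that
\begin{equation}\label{eq:demand}
\sum_i\bigl(l_i(t+h)-x_i\bigr)_0\le mh\qquad\text{for all integers }h\ge0 .
\end{equation}

\begin{proposition}\label{prop:compare}
Let $B=\min_{t\ge t_0}\bigl(t+H\min(N(t),N_m(t))\bigr)$. For every task system feasible on $m$ processors, $\Lambda_m\le B\le B_1\le B_0$. For constrained deadlines, also $B\le O^{\max}+H\prod_i(C_i+1)$.
\end{proposition}
\begin{proof}
The service vector of a feasible schedule satisfies~\eqref{eq:demand} at every instant. So for $t\ge t_0$, the lags at the instants $t+kH$ take at most $N_m(t)$ values. With Lemma~\ref{lem:upper}, this gives $\Lambda_m\le B$. The last claim follows by taking $t=O^{\max}$.

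Let $t\ge0$ be a multiple of $H$, let $x\le(u(t))_0$ satisfy~\eqref{eq:demand}, and put $b_i=tU_i-x_i\ge0$. Since $l_i(t+\beta_i)\ge tU_i$, we have $l_i(t+h)\ge tU_i-(\beta_i-h)_0$. Therefore
\[
\sum_i\bigl(b_i-(\beta_i-h)_0\bigr)_0\le mh .
\]
Taking $h=0$ gives~\eqref{eq:lagha} for $|J|\le m$. For $|J|>m$, take for $h$ the $m$th largest $\beta_i$ with $i\in J$. So $b$ is counted by $B_1$. It differs from the lag vector $u(t)-x$ by a constant vector, the same for all multiples $t$ of $H$.

Now let $k_0=\lceil t_0/H\rceil$. The vectors counted by $N_m(k_0H)$ give distinct nonnegative lag vectors. A feasible schedule gives $k_0$ further lag vectors at $0,H,\dots,(k_0-1)H$. By Lemma~\ref{lem:lag}(c), these are distinct and each has a negative entry. Hence $B\le(k_0+N_m(k_0H))H\le B_1$.
\end{proof}

In Section~\ref{sec:example}, the ratio $B_1/B$ is at least $((q+1)/2)^{n-1}$. It is exponential in $n$, and unbounded for fixed $n$.

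\paragraph*{Tightness}
The factor $(63\nu)^{16}$ is of asymptotic interest only, and $2^{n+2}$ is the better estimate for small systems. We do not know whether an absolute constant suffices for all task systems. For $m<n$, our general lower bound needs the hypotheses of Theorem~\ref{th:few}. Finally, the schedulers in the lower bounds are tables built for the purpose, so a particular policy may repeat much sooner.

\section{Conclusion}
For every periodic task system with integer parameters, the best platform-independent simulation interval for deterministic and memoryless schedulers lasts $N$ hyperperiods beyond $t_0$, up to a factor polylogarithmic in $N$. For synchronous systems the factor is a constant. A much shorter interval must therefore use information about the platform, the structural constraints or the scheduler. Theorem~\ref{th:wc} shows that work conservation with $U<m$ is such information. Determining the worst case for each task system on a fully loaded platform remains open.

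\end{document}
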